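# A Short Security Proof for Privacy-Preserving Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

SecureCROWN (Song et al., 2026) lets the owner of a neural network and the owner of an input compute a certified robustness bound without showing each other their data. Its semi-honest security was originally argued by simulating the layers of the protocol one at a time, from last to first. We prove the same theorem without layer simulators, an order of replacement, or a composition theorem. The key observation is that *once the inputs and masks are fixed, every opened value is fixed, whichever keys were generated*. A party's keys can therefore be exchanged for dummy keys while the opened values stay the same. After this exchange, the masks act as one-time pads. The argument covers both parties, keeps the original assumptions, and gives an explicit security loss.

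## 1 Introduction

Robustness verifiers such as CROWN (Zhang et al., 2018) certify that a network's prediction is stable around a given input. They read both the weights and the input, which may belong to different parties. SecureCROWN (Song et al., 2026) runs such a verifier under secure two-party computation (2PC), using a trusted dealer and function secret sharing (FSS). Its main theorem states that the model owner learns nothing and the data owner learns only the bound.

Every intermediate value that the protocol opens is hidden by a random mask. Turning this into a proof meets two obstacles. *(i) Keys depend on masks:* a party's FSS keys encode the masks, so the masks are not independent of its view. *(ii) Messages depend on keys:* the other party computes its messages from the matching keys, which a reduction to FSS privacy does not receive. The original proof works backward through the layers, using experiments in which a real prefix of the protocol is joined to a simulated suffix.

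We remove the second obstacle by recording the *opened values* in place of the *received messages*. A party can convert either record into the other, but the opened values do not depend on the coins of key generation. Let $\mathsf K_i(\mathsf{inp},r)$ be the keys and shares of party $P_i$ for inputs $\mathsf{inp}$ and masks $r$. Let $u(\mathsf{inp},r)$ be the opened values, and let $U$ be uniform. The proof is then the chain

$$
\bigl(\mathsf K_i(\mathsf{inp},r),\,u(\mathsf{inp},r)\bigr)\ \stackrel{c}{\equiv}\ \bigl(\mathsf K_i(0,0),\,u(\mathsf{inp},r)\bigr)\ \equiv\ \bigl(\mathsf K_i(0,0),\,U\bigr), \tag{1}
$$

where $\stackrel{c}{\equiv}$ denotes computational indistinguishability and $\equiv$ equality of distributions. The first step is FSS privacy, and the second is the one-time pad.

## 2 Related Work

Computing on masked openings goes back to Beaver (1991). Boyle et al. (2015, 2016) introduced and developed FSS. The closest general result is that of Boyle et al. (2019), who showed how to evaluate a circuit securely on masked wires, with FSS keys for each gate. Boyle et al. (2021) supplied fixed-point gates, and SHARK (Gupta et al., 2025) supplied the protocols on which SecureCROWN bases its shift and reciprocal. More recently, FuseFSS (Ma et al., 2026, Theorem 4.7 and Section 5.4) proves security for compiled FSS gates by combining the simulators of their subprotocols, and then appeals to composition.

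The only earlier proof we know for SecureCROWN itself is that of Song et al. (2026, Appendix B.1). It passes through $L+2$ experiments for an $L$-layer network and invokes a simulator for the keys and messages of each layer. It treats the data owner by symmetry, although only that party receives an output share.

Our ingredients are standard. Simulating with dummy keys and uniform openings, and recovering the other party's shares by subtraction, is customary in the setting of Beaver (1991) and Boyle et al. (2019). Exchanging a list of independent samples by a telescoping sum is the textbook hybrid argument (Goldreich, 2001). Our contribution is to arrange these so that the exchange takes place beside a fixed transcript and no subprotocol needs a security proof of its own. We use no protocol-security theorem from the works above.

## 3 Preliminaries

### 3.1 Local Robustness Verification

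Consider a fully connected ReLU network $f$, an input $\mathbf x_0$, a radius $\epsilon$, and two classes $y,j$. Linear bound propagation computes a lower bound on $f_y-f_j$ over the $\ell_\infty$-ball of radius $\epsilon$ around $\mathbf x_0$. Algorithms 1–4 of Song et al. (2026) carry this out over $\mathbb Z_{2^k}$, in fixed-point arithmetic with $n_f$ fractional bits. We write $\underline f_{y,j}$ for the value they return when run in the clear in that arithmetic.

These algorithms have no data-dependent control flow. The architecture determines a fixed sequence of linear operations, products, shifts, ReLUs, absolute values, and reciprocals.

### 3.2 Secure Computation Primitives

**Additive Secret Sharing.** To share an element $x$ of a finite abelian group, one draws a uniform pair with $\langle x\rangle_0+\langle x\rangle_1=x$. Linear operations on shared values are local. To *open* a value, the parties exchange their shares.

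**Function Secret Sharing.** An FSS scheme has efficient algorithms $\mathsf{Gen}(1^\lambda,g)\to(k_0,k_1)$ and $\mathsf{Eval}$, the latter deterministic. The *shape* of $g$ consists of its public type and size parameters. We make the usual two assumptions.

- *Correctness.* Every generated pair satisfies $\mathsf{Eval}(0,k_0,x)+\mathsf{Eval}(1,k_1,x)=g(x)$ for all $x$.
- *Privacy.* Fix $i$. An efficient adversary chooses $g,g'$ of the same shape and receives $k_i$ for one of them. Its *advantage*, the absolute difference of its acceptance probabilities in the two cases, is negligible in $\lambda$.

Song et al. assume a simulator for keys. This implies privacy as stated here, since both keys are indistinguishable from a simulated one. We regard the finitely many schemes in use as one scheme, with the shape selecting among them.

A fresh additive sharing of $c$ is a perfectly private FSS key pair for the constant function $c$. We therefore call such shares *keys* as well.

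## 4 Problem Formulation

**System Setup.** The model owner $P_0$ holds $\mathsf{inp}_0=\{\mathbf W^{(l)},\mathbf b^{(l)}\}_{l=1}^L$. The data owner $P_1$ holds $\mathsf{inp}_1=(\mathbf x_0,\epsilon,\mathbf e_y-\mathbf e_j)$. Write $\mathsf{inp}=(\mathsf{inp}_0,\mathsf{inp}_1)$. The architecture and number format are public, and all sizes are polynomial in $\lambda$. In the protocol $\Pi_{\mathrm{Verify}}$, each party shares its input, the two run the verifier on shares, and $P_0$ sends its share of the result to $P_1$. The parties use random coins only to share their inputs.

**Threat Model.** One party is semi-honest. An ideal dealer $\mathcal F_{\mathcal D}$ privately delivers input-independent preprocessing to both parties. Distinguishers and FSS adversaries may be non-uniform.

**Security Definition.** The functionality is $\mathcal F(\mathsf{inp})=(\bot,\underline f_{y,j})$, with components $\mathcal F_0,\mathcal F_1$. Appendix B.2 shows why the output must be understood as the fixed-point value. The view $\mathsf{View}_i$ consists of the input and coins of $P_i$ and all messages it receives, including the dealer's.

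**Definition 1 (Semi-Honest Security).** A protocol securely computes $\mathcal F$ if there are probabilistic polynomial-time algorithms $\mathsf{Sim}_0,\mathsf{Sim}_1$ such that, over all inputs,

$$
\{\mathsf{Sim}_i(1^\lambda,\mathsf{inp}_i,\mathcal F_i(\mathsf{inp}))\}\stackrel{c}{\equiv}\{\mathsf{View}_i(1^\lambda,\mathsf{inp})\},\qquad i=0,1 .
$$

## 5 Methodology

### 5.1 Overview

We first list what each building block receives from the dealer and what it opens. This gives three properties of the whole protocol, which rest on correctness alone. We then define the simulator.

### 5.2 Secure Building Blocks

**Products.** For scalar or matrix operands $x,y$, the dealer shares uniform $a,b$ and their product. The parties open $e=x-a$ and $d=y-b$, so the masks are $-a$ and $-b$. They then obtain shares of $xy=ab+eb+ad+ed$ locally.

**FSS Gates.** To apply a fixed function $g$ to $x$, the parties open $x+r_{\mathrm{in}}$ for a new mask $r_{\mathrm{in}}$. The dealer supplies keys for functions determined by the masks. Evaluating them at public points yields shares of $g(x)$, or of $g(x)+r_{\mathrm{out}}$ if the result is to be opened under a new mask $r_{\mathrm{out}}$.

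**Bit Conversion.** If a bit $\mu$ is shared modulo 2, the dealer shares a new mask bit $s$ both modulo 2 and modulo $2^k$. The parties open $\hat\mu=\mu\oplus s$ and obtain ring shares of $\mu=\hat\mu+(1-2\hat\mu)s$ locally.

**Shifts.** $\mathsf{SecARS}$ returns shares of exactly $\lfloor x/2^{n_f}\rfloor$. It opens $x+r_{\mathrm{in}}$, computes two carry bits with comparison keys, and converts them as above (Appendix A). Both bits are determined by $x$ and $r_{\mathrm{in}}$.

**Derived Operations.** A fixed-point multiplication is a product followed by a shift. $\mathsf{SecReLU}$ and $\mathsf{SecAbs}$ are a sign gate followed by a product. $\mathsf{SecRecip}$ forms a seed from spline and lookup gates and performs a public number of Newton–Raphson steps, which consist of products, shifts, and linear operations.

When values are kept in masked form between blocks, a result is opened once under a new mask, and later blocks reuse that opening. One mask may then enter many keys. Everything below allows this.

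### 5.3 Secure Verification Protocol

Number the openings $1,\dots,n$ in order of execution, breaking ties within a round arbitrarily. Let $r_t$ be the mask of opening $t$, drawn from a group $G_t$. The dealer draws $r=(r_1,\dots,r_n)$ uniformly from $G=G_1\times\dots\times G_n$.

**(P1) Keys.** Preprocessing and input sharing produce key pairs for functions $g_1,\dots,g_N$, each pair generated with independent coins. These functions have public shapes and are efficiently computable from $(\mathsf{inp},r)$. We write $\mathsf K_i(\mathsf{inp},r)$ for the random list of keys held by $P_i$.

**(P2) Openings.** In opening $t$, each party sends a share computed deterministically from its keys and the earlier opened values. Whatever coins were used to generate the keys, the two shares sum to

$$
u_t=v_t(\mathsf{inp},r_1,\dots,r_{t-1})+r_t, \tag{2}
$$

where $v_t$ is a fixed, efficiently computable function. We write $u(\mathsf{inp},r)=(u_1,\dots,u_n)$.

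**(P3) Output.** Each party computes a final share deterministically from its keys and $u$. The final shares sum to $\underline f_{y,j}$, and the only remaining message is the final share of $P_0$.

Property (P1) lists the input shares and the dealt material of Section 5.2. For (P2) and (P3), note that each block is exact. By induction over the calls, its operands and result are those of the computation in the clear, so they depend only on $\mathsf{inp}$. Each opening adds a new mask either to such a value or to a bit determined by such a value and an earlier mask. This gives (2), and the last result is $\underline f_{y,j}$.

Song et al. specify the shift and the reciprocal seed by their input–output behavior and refer to SHARK for the internals. Properties (P1)–(P3) do not depend on how such a gate arranges its keys and tables, or on how many openings of the form (2) it makes.

### 5.4 Simulator

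The following deterministic procedure rebuilds a view from a key list and a list of opened values. It is defined for every $u\in G$, since shares can be combined with any coefficients and keys can be evaluated at any point of their domain.

> **Algorithm 1.** $\mathsf{Replay}_i(\mathsf{inp}_i,\mathsf{out},\mathsf K,u)$
>
> 1. Read off the coins of $P_i$, the input shares it receives, and the dealer's message from $\mathsf{inp}_i$ and $\mathsf K$.
> 2. For $t=1,\dots,n$, compute the share $m_t$ of $P_i$ from $\mathsf K$ and $u_1,\dots,u_{t-1}$. Record $u_t-m_t$ as received.
> 3. If $i=1$, compute the final share $m$ of $P_1$ and record $\mathsf{out}-m$ as received.
> 4. Return $\mathsf{inp}_i$, the coins, and all received messages.

The simulator generates keys with all inputs and masks set to zero, independently draws $U$ uniformly from $G$, and outputs

$$
\mathsf{Sim}_i(1^\lambda,\mathsf{inp}_i,\mathsf{out})=\mathsf{Replay}_i\bigl(\mathsf{inp}_i,\mathsf{out},\mathsf K_i(0,0),U\bigr). \tag{3}
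$$

The zero input is only split into shares, so it need not be a valid query.

## 6 Theoretical Analysis

**Security.** The following is Theorem 6.1 of Song et al. (2026), with a quantitative bound added. Appendix B.1 gives the complete proof.

**Theorem 6.1 (Security).** *With correct and private FSS, $\Pi_{\mathrm{Verify}}$ satisfies Definition 1 for $\mathcal F$ in the $\mathcal F_{\mathcal D}$-hybrid model. More precisely, for either party, a distinguisher with advantage $\delta$ between the real view and (3) yields an efficient adversary with advantage $\delta/N$ against a single key.*

The theorem holds for every architecture and every input. Overflow is allowed, since (P1)–(P3) are identities in finite groups. By (P3), the protocol always returns $\mathcal F(\mathsf{inp})$, so the view and the outputs are also jointly simulated.

**Complexity.** The simulator runs key generation once and the local computation of one party once. The reduction additionally computes $u(\mathsf{inp},r)$ in the clear. Neither evaluates a key of the honest party.

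## 7 Conclusion

A party's view in SecureCROWN is determined by its input, its output, its keys, and the opened values. Because the building blocks are exact, the opened values can be computed without any key. Security for both parties then follows from one exchange of keys and one change of variables.

## A Detailed Protocols

For completeness, we recall the standard comparison-based shift (cf. Boyle et al., 2021; Gupta et al., 2025). Put $B=2^{n_f}$ and represent ring elements in $[0,2^k)$. The parties open $\hat x=x+r_{\mathrm{in}} \bmod 2^k$. Comparison keys with thresholds $r_{\mathrm{in}}$ and $r_{\mathrm{in}}\bmod B$ give shares of

$$
w=\mathbb I\{\hat x<r_{\mathrm{in}}\},\qquad c=\mathbb I\{\hat x\bmod B<r_{\mathrm{in}}\bmod B\}.
$$

Over the integers, $x=\hat x-r_{\mathrm{in}}+2^kw$. Hence

$$
\lfloor x/B\rfloor=\lfloor\hat x/B\rfloor-\lfloor r_{\mathrm{in}}/B\rfloor+(2^k/B)\,w-c .
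$$

The dealer shares $\lfloor r_{\mathrm{in}}/B\rfloor$, so the right-hand side can be computed locally once $w$ and $c$ have been converted. For a signed operand, apply this to $x+2^{k-1}$ and subtract $2^{k-1}/B$. The block opens $k+2$ bits in two rounds, which is the cost Song et al. list for $\mathsf{SecARS}$.

## B Detailed Analysis

### B.1 Security Proof

*Proof of Theorem 6.1.* Fix $i$ and $\mathsf{inp}$, and put $\mathsf{out}=\mathcal F_i(\mathsf{inp})$. Let $r$ be uniform in $G$ and let $u=u(\mathsf{inp},r)$. The list $\mathsf K_i(0,0)$ is sampled independently of $r$.

**Rebuilding the view.** By (P2), the message that $P_i$ receives in opening $t$ is $u_t$ minus its own share. By (P3), the last message to $P_1$ is $\mathsf{out}$ minus its own final share. Thus in every execution

$$
\mathsf{View}_i=\mathsf{Replay}_i\bigl(\mathsf{inp}_i,\mathsf{out},\mathsf K_i(\mathsf{inp},r),u\bigr).
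$$

The simulator applies the same efficient map to $(\mathsf K_i(0,0),U)$. It therefore suffices to prove the two steps of (1).

**Exchanging the keys.** Let $g_1,\dots,g_N$ be the functions in (P1) for $(\mathsf{inp},r)$, and let $g'_1,\dots,g'_N$ be those for $(0,0)$. For an efficient test $T$, let $p_s$ be the probability that $T$ accepts $(\mathsf K,u)$ when $\mathsf K$ consists of keys of $P_i$ for $g_1,\dots,g_s,g'_{s+1},\dots,g'_N$.

An FSS adversary draws $r\in G$ and $s\in\{1,\dots,N\}$ uniformly and computes $u$ from (2), which requires no keys. It submits $(g_s,g'_s)$ and puts the challenge key in position $s$. It generates keys for $g_1,\dots,g_{s-1},g'_{s+1},\dots,g'_N$ itself and runs $T$. Its advantage is

$$
\Bigl|\frac1N\sum_{s=1}^N(p_s-p_{s-1})\Bigr|=\frac{|p_N-p_0|}{N}.
$$

Since $N$ is polynomial, $|p_N-p_0|$ is negligible. This is the first step of (1).

**Removing the masks.** The equations $r_t=u_t-v_t(\mathsf{inp},r_1,\dots,r_{t-1})$ recover $r_1,\dots,r_n$ from $u$ in turn. Hence $r\mapsto u$ is a permutation of the finite set $G$, and $u$ is uniform. It is independent of $\mathsf K_i(0,0)$ because $r$ is. This is the second step of (1). It is exact, so the total loss is the factor $N$. ∎

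### B.2 The Fixed-Point Output

*Remark.* The theorem would be false if $\mathcal F$ returned the bound computed in real arithmetic. Let $n_f\ge2$ and $q=2^{-n_f}$, and take $x_0=3/4$ and $\epsilon=1/4$. Consider one-layer networks with $f_y(x)=wx+b$ and $f_j(x)=0$, whose real bound is $wx_0+b-\epsilon|w|$.

Both $(w,b)=(q,0)$ and $(w,b)=(3q,-q)$ have real bound $q/2$, so the simulator for $P_1$ would receive identical arguments. The protocol rounds each product down to a multiple of $q$, and returns $0$ in the first case and $q$ in the second. No simulator could match both views.
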